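# On the price of global convergence in the identification of output error models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The input spectrum can be designed to help descent algorithms reach the global minimum of the asymptotic output error criterion. This paper establishes limits of that approach. Among inputs whose spectra are regular at the frequencies 0 and π, every process of a model structure admits one that makes the steepest descent flow globally convergent if and only if the structure has no zeros or no poles. For models without zeros we bound from below the energy required by any convergence constraint. For a process made of three or more distinct oscillatory modes at distance δ from the unit circle, global convergence multiplies the least energy needed for a given parameter precision by a factor of exact order δ⁻². For every odd order n ≥ 7 there are processes for which the factor has exact order δ^{−(n−5)}.

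**Keywords:** System identification, output error identification, experiment design, convergence, lower bounds.

## 1. INTRODUCTION

The output error criterion is not convex, and a descent algorithm may miss its global minimum. With a white input there are no false local minima under a condition on the model orders [Söderström and Stoica, 1982], but they can appear when that condition fails [Fan and Nayeri, 1989]. Positive real conditions describe regions where the gradient points in a useful direction [Goodwin et al., 2003, Hardt et al., 2018].

Eckhard and Bazanella [2011] proposed to enforce such a condition through the experiment. They remove the frequencies where it fails, and add this restriction to a minimum energy design in the sense of Bombois et al. [2006]. Their guarantee covers balls around the true parameter, and they suggest that a suitable input always gives global convergence. Later work developed the input design [Eckhard et al., 2013] and the use of data prefilters [Eckhard et al., 2017]. These results are sufficient conditions. We know of no lower bound on the energy that convergence requires.

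This paper answers two questions. The first is whether the balls can be enlarged to the whole stability region. For models without zeros they can, with an explicit input. For models with $m$ zeros and $n$ poles, $mn\ge2$, they cannot. For every process and every input that is regular at the frequencies $0$ and $\pi$, the steepest descent flow reaches the stability boundary in finite time from an open set of initial conditions. This happens even when there is no false local minimum. Liu [2026] found boundary collisions of a similar kind in policy gradient flows for LQR, and the invariant sector argument in Lemma 3 parallels the one used there.

The second and main question is what convergence costs for models without zeros. We show that the input must avoid the lightly damped resonances, which is where an optimal design puts its energy. For order at least five, with simple resonances away from $0$ and $\pi$, the output power is at most a constant times the input power, however sharp the resonances are. The input that cancels them completely is therefore optimal up to a constant. A weaker bound holds from order three on, even if convergence is required only from denominators near the true one. These bounds hold for all spectra, so no better convergence constraint can avoid them.

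Section 2 states the problem. Section 3 determines the structures for which global convergence can be achieved, and Section 4 gives the energy bounds. Section 5 works out an example with explicit constants, and Section 6 concludes.

## 2. PRELIMINARIES

Write $z$ for the backward shift, with $z=e^{-j\omega}$ on the unit circle. The measured output is $z^dG_*(z)u(t)$ plus white noise independent of the input $u(t)$. The model is $z^dG$, where

$$G=\frac BA,\qquad B=b_0+\dots+b_mz^m,\qquad A=1+a_1z+\dots+a_nz^n .$$

The real vector $\theta$ collects the $b_i$ and $a_i$. A polynomial is *stable* if it equals $1$ at $z=0$ and has no zeros in $|z|\le1$. Let $\Gamma$ be the set of $\theta$ with stable $A$. We assume that $G_*=B_*/A_*$ corresponds to exactly one $\theta_*\in\Gamma$.

The input spectrum is a finite symmetric positive measure $\mu$ on the circle. Where it has a density we write $d\mu=\Phi(\omega)\,d\omega/2\pi$. Its total mass $|\mu|$ is the energy per sample. We always assume that its support has at least $m+n+1$ points. Apart from the noise variance, the criterion is

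$$J(\theta)=\int|G-G_*|^2\,d\mu ,$$

and it vanishes only at $\theta_*$. The steepest descent algorithm and its small step limit are

$$\theta_{i+1}=\theta_i-\gamma_i\nabla J(\theta_i),\qquad\gamma_i>0,\tag{1}$$

$$\dot\theta=-\nabla J(\theta).\tag{2}$$

**Definition 1.** An input is *globally convergent* if, for almost every initial condition in $\Gamma$, the solution of (2) stays in $\Gamma$ and tends to $\theta_*$.

The energy bounds use a weaker property, which does not refer to one algorithm.

**Definition 2.** A *descent path* is a continuous curve in $\Gamma$ along which $J$ does not increase. An input is *admissible on* an open set $\Omega\subset\Gamma$ if, from almost every point of $\Omega$, some descent path tends to $\theta_*$.

Solutions of (2) are descent paths. So are the polygons generated by (1), or by the Gauss–Newton method, when each step stays in $\Gamma$ and does not pass the first minimum on the search line.

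**Definition 3.** An input is *regular* if, near $\omega=0$, its spectrum consists of a possible line at $0$ and a density $\Phi(\omega)=\Phi(0)+O(\omega^2)$, and the same holds around $\omega=\pi$.

Nothing is required at other frequencies. Multisines, ARMA signals, ideal band-pass noise and independent sums of these are regular.

We write $f\lesssim g$ if $f\le Kg$ for a constant $K>0$, and $f\asymp g$ if also $g\lesssim f$.

## 3. CONVERGENCE OF THE ALGORITHM

We begin with models without zeros, for which we write $B=b$ and $B_*=b_*\neq0$. A suitable input reduces the problem to fitting a moving average model. The uniqueness of the stationary point in that problem is due to Åström and Söderström [1974].

**Theorem 1.** Let $m=0$, $n\ge1$ and $\Phi=\lambda|A_*|^2$ with $\lambda>0$. Then (2) converges to $\theta_*$ from every point of $\Gamma$. For each compact subset of $\Gamma$, the algorithm (1) with any sufficiently small constant step converges from all its points.

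**Proof:** Since $A_*/A$ has mean $1$ on the circle,

$$J=\lambda\big(b_*^2-2bb_*+b^2V(A)\big),\qquad V(A)=\frac1{2\pi}\int\Big|\frac{A_*}{A}\Big|^2d\omega\ge1 .$$

The flow is $\dot A=-\lambda b^2\nabla V$, $\dot b=2\lambda(b_*-bV)$. Thus $V$ does not increase and $|b|\le\max(|b(0)|,|b_*|)$. The stable denominators form a bounded set, and $V\to\infty$ at its boundary by Fatou's lemma. Each trajectory therefore stays in a compact subset of $\Gamma$.

At a stationary point $bV=b_*$, so $b\ne0$ and $\nabla V=0$. With $\tilde A=z^nA(1/z)$, the last equation reads

$$\oint z^k\,\frac{A_*\tilde A_*}{A^2}\,\frac{dz}{\tilde A}=0,\qquad k=0,\dots,n-1 .$$

Hence $A_*\tilde A_*/A^2$ vanishes, with multiplicity, at the $n$ zeros of $\tilde A$. These lie in the disc, where $A_*$ has no zeros, so $\tilde A$ divides $\tilde A_*$. Both are monic of degree $n$, and therefore $\theta=\theta_*$. LaSalle's principle gives the first claim.

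The Hessian at $\theta_*$ is positive definite. So a small ball around $\theta_*$ is contracted by (2), and by (1) with small steps. The flow carries a compact set into the concentric ball of half the radius in a bounded time, during which (1) approximates (2) uniformly. This gives the second claim. ∎

Now let $m,n\ge1$. We study the flow near a pole-zero cancellation at $z=1$. Put $x=A(1)$, $y=B(1)$ and

$$A=(1-z)A_1+xW,\qquad W=(z+\dots+z^n)/n,$$
$$B=(1-z)B_1+yU,\qquad U=(1+\dots+z^m)/(m+1).$$

The point $\xi=((1-z)B_1,(1-z)A_1)$ is the orthogonal projection of $\theta$ on $\{x=y=0\}$. In these coordinates (2) becomes

$$\dot x=-n\,\partial_xJ,\qquad\dot y=-(m+1)\,\partial_yJ,\qquad\dot\xi=-\nabla_\xi J .$$

Let $\sigma\ge0$ be the mass of $\mu$ at $\omega=0$, let $\nu$ be the rest of $\mu$, and let $g=G_*(1)$. Then $J=\sigma(y/x-g)^2+J_\nu$, where $J_\nu$ is the criterion for $\nu$.

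Fix a base point $\xi_\circ$ with stable $A_1$, and put $H=B_1/A_1$. Near $\xi_\circ$ the model has one pole at $1-x/A_1(1)+O(x^2)$, and its other poles stay away from the circle. So it is stable exactly when $x>0$, and then $|A|\asymp|\omega|+x$ on $[-\pi,\pi]$. At the base point define

$$\varphi=\frac{\Phi(0)}{2A_1(1)},$$

$$\alpha=-2\int\Re\Big\{\frac{\overline{(H-G_*)}\,HW}{(1-z)A_1}\Big\}d\nu+\varphi H(1)\big(2g-H(1)\big),$$

$$\beta=2\int\Re\Big\{\frac{\overline{(H-G_*)}\,U}{(1-z)A_1}\Big\}d\nu-2\varphi g,$$

$$\Psi(x,y)=\alpha x+\beta y+\varphi y^2/x .$$

The integrands are bounded, because $\Re\{1/(1-z)\}=1/2$ and the other factors are smooth and real at $z=1$.

**Lemma 2.** Let the input be regular. For each $C$,

$$\nabla_{x,y}J_\nu-\nabla\Psi\to0\qquad\text{as }\theta\to\xi_\circ,\quad x>0,\quad|y|\le Cx .$$

If $\Phi(0)=0$, the restriction $|y|\le Cx$ can be dropped. In both situations $J_\nu$ stays bounded. Moreover $|\nabla_\xi J|\lesssim1+J$ in $\Gamma$ near $\xi_\circ$.

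**Proof:** Let $c=A_1(1)$ and $h=B_1(1)/c$, evaluated at the current $\theta$. Put $S=jc\omega+x$, $\hat G=(jch\omega+y)/S$ and $Q=1+|y|/|S|$. Uniformly in $\omega$,

$$\frac1A=\frac{1+O(|\omega|)}S,\qquad G=\hat G+O(|\omega|Q),\qquad G_*=g+O(|\omega|),\qquad|\hat G|\lesssim Q .$$

The derivatives of $|G-G_*|^2$ in $x$ and $y$ are

$$-2\Re\{\overline{(G-G_*)}\,GW/A\}\qquad\text{and}\qquad2\Re\{\overline{(G-G_*)}\,U/A\}.$$

They differ by $O(Q^2)$ from the derivatives of

$$|\hat G-g|^2=(h-g)^2+\frac{(y-gx)^2-(h-g)^2x^2}{c^2\omega^2+x^2}.\tag{3}$$

For fixed $\omega\neq0$ the gradient of (3) tends to zero. So the two differences tend pointwise to the integrands in $\alpha$ and $\beta$.

If $|y|\le Cx$, then $Q$ is bounded and dominated convergence applies to the differences. The gradient of (3) is $O(x/|S|^2)$ and homogeneous of degree $-1$ in $(x,y,\omega)$. The substitution $\omega=xt$ shows that its integral is, up to $o(1)$, the gradient of

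$$\varphi\,\big[(y-gx)^2-(H(1)-g)^2x^2\big]/x .$$

The two contributions add up to $\nabla\Psi$.

If $\Phi(0)=0$, then $\Phi=O(\omega^2)$ and $Q^2\lesssim1+\omega^{-2}$ has an integrable bound. With $r=x+|y|$, the gradient of (3) is $O(r|S|^{-2}+r^2x|S|^{-4})$, and its integral is $O(r)$. This proves the second claim. In both situations $|G|\lesssim Q$ bounds $J_\nu$.

Finally, a variation of $\xi$ leaves $y/x$ unchanged. It changes $G$ at the rate $(\Delta B-G\Delta A)/A$, where $\Delta B$ and $\Delta A$ vanish at $z=1$. This rate is $O(1+|G|)$, which gives the last claim. ∎

We say that there is a *collision* if (2) reaches the boundary of $\Gamma$ in finite time from a nonempty open set of initial conditions.

**Lemma 3.** For a regular input there is a collision in each of the following cases:

(i) $\sigma>0$ and $\Psi(1,g)>0$;

(ii) $\sigma=0$, $\varphi>0$ and $n(\alpha-\varphi)>(m+1)(|\beta|+2\varphi)$;

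(iii) $\sigma=\varphi=0$ and $\alpha>0$.

In case (iii) there is also a nonempty open subset of $\Gamma$ from which no step sizes make (1) stay in $\Gamma$ and converge to $\theta_*$.

**Proof:** Put $s=y/x$ and $\varrho^2=x^2/n+y^2/(m+1)$. The function $\Psi$ is homogeneous of degree one, and $\sigma(y/x-g)^2$ of degree zero. For bounded $s$, Lemma 2 gives

$$\varrho\dot\varrho=-\Psi(x,y)+o(x),$$

$$x\dot s=-\frac{2\sigma}{x}(s-g)(m+1+ns^2)+ns(\alpha-\varphi s^2)-(m+1)(\beta+2\varphi s)+o(1).$$

In case (i), take a sector $|s-g|\le\varepsilon$ on which $\Psi>0$. In case (ii), take the sector $1\le s\le C$ if $\beta\ge0$ and $-C\le s\le-1$ otherwise, with $C$ large. Again $\Psi>0$ there.

In both cases, near $\xi_\circ$, the flow points inward on the two sides of the sector and $\dot\varrho\le-c_0<0$ inside it. Also $\dot\xi$ is bounded there. A trajectory that starts in the sector close enough to $\xi_\circ$ thus reaches $\varrho=0$ before it can leave the neighbourhood where these estimates hold.

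In case (iii), $\nabla J$ is bounded and $\partial_xJ\ge\alpha/2$ at all points of $\Gamma$ near $\xi_\circ$. Every motion along $-\nabla J$ from such a point, whether infinitesimal or a step of (1), lowers $x$ by at least a fixed multiple of its length. Since $x>0$ on all of $\Gamma$, the total length travelled in $\Gamma$ is at most a constant times the initial value of $x$. So trajectories and stable sequences that start close to $\xi_\circ$ remain close to it, and the flow reaches $x=0$ in finite time. ∎

It remains to show that no regular input can avoid these conditions at every base point.

**Theorem 4.** Let the input be regular and $m,n\ge1$.

(a) If $mn\ge2$, there is a collision for every process. If $m=n=1$, there is one for $G_*=5+z$.

(b) If $\sigma=\Phi(0)=0$, then for every process there is a nonempty open subset of $\Gamma$ from which no step sizes make (1) stay in $\Gamma$ and converge to $\theta_*$.

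**Proof:** Take $H=\Lambda H_1$, with $A_1$ and $H_1$ fixed and $\Lambda\to\infty$. Then $\varphi$ is fixed, $\beta=O(\Lambda)$ and $\alpha=\alpha_2\Lambda^2+O(\Lambda)$, where

$$\alpha_2=-2\int|H_1|^2\,\Re\Big\{\frac W{(1-z)A_1}\Big\}d\nu-\varphi H_1(1)^2.\tag{4}$$

If $\alpha_2>0$, the relevant case of Lemma 3 holds for large $\Lambda$.

First choose

$$(1-z)A_1=1-z^n+\varepsilon T,\qquad T=\sum_{k=1}^n(2k-n-1)z^k ,$$

which is possible because $T(1)=0$. At $\varepsilon=0$ the zeros of $A_1$ are the $n$th roots of unity $\zeta\ne1$. Their logarithmic derivatives in $\varepsilon$ are $T(\zeta)/n=2\zeta/(\zeta-1)$, with real part $1$. So $A_1$ is stable for small $\varepsilon>0$. On the circle $W\bar T$ is imaginary, and hence

$$\Re\{W\,\overline{(1-z)A_1}\}=-|1-z^n|^2/(2n).$$

The support of $\mu$ has more than $n$ points. The first term of (4) is therefore positive for both $H_1=1/A_1$ and $H_1=(1-z)/A_1$.

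If $\Phi(0)=0$, the first choice gives $\alpha_2>0$; in particular (b) follows. If $m\ge2$, the second choice is available and gives $\alpha_2>0$. The substitution $z\to-z$ is an isometry of $\Gamma$ that exchanges the frequencies $0$ and $\pi$, so the case $\Phi(\pi)=0$ is also settled.

Now let $m=1$, $n\ge2$ and $\Phi(\pi)>0$. Take $A_1=1+(1-t)z$ and $H_1=1/A_1$, with $t\downarrow0$. All of (4) stays bounded except the integral over a small arc around $z=-1$. On that arc

$$\frac W{1-z}=\begin{cases}-1/(2n)+O(|1+z|),&n\text{ odd},\\-(1+z)/4+O(|1+z|^2),&n\text{ even}.\end{cases}$$

Also $2\Re\{1/A_1\}\ge t/|A_1|^2$ and $2\Re\{(1+z)/A_1\}\ge|1+z|^2/|A_1|^2$. For odd $n$, the leading term contributes $\gtrsim t^{-2}$ to (4), and the remainder contributes $O(t^{-1})$. For even $n$, the contributions are $\gtrsim t^{-1}$ and $O(\log(1/t))$. A line at $\pi$ adds a nonnegative amount. Thus $\alpha_2>0$ for small $t$.

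Finally let $m=n=1$ and $G_*=5+z$. Take $H=g=6$. Then

$$\alpha=12|\nu|+36\varphi,\qquad\beta=-\int(1+\cos\omega)\,d\nu-12\varphi .$$

So $\alpha>0$ and $\Psi(1,6)=6\int(1-\cos\omega)\,d\nu>0$. Also

$$2(|\beta|+2\varphi)\le4|\nu|+28\varphi<\alpha-\varphi .$$

Lemma 3 applies in each of its three cases. ∎

Part (b) covers every multisine without a constant component, which is the class of inputs used by Eckhard and Bazanella [2011].

**Corollary 5.** Every process of the structure admits a regular, globally convergent input if and only if $mn=0$.

**Proof:** For $n=0$ the criterion is a positive definite quadratic. The other cases follow from Theorems 1 and 4. ∎

## 4. EXPERIMENT DESIGN

From now on $m=0$, so that global convergence can be achieved, and the input need not be regular. Put

$$Y=\int\frac{d\mu}{|A_*|^2},\qquad L(A)=\Re\int\frac{d\mu}{\bar A_*A}=\int\Re\Big\{\frac{A_*}A\Big\}\frac{d\mu}{|A_*|^2}.$$

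The noise-free output has power $b_*^2Y$.

The sufficient condition of Eckhard and Bazanella [2011] asks for $\Re\{A_*/A\}>0$ at every excited frequency. The next lemma shows that an average of this condition is necessary. It is a form of the known use of models with zero numerator to detect multimodality [Fan and Nayeri, 1989, Nayeri et al., 1990]. Its region restricts only the poles, as in the example of Eckhard and Bazanella [2011].

**Lemma 6.** Let $\mathcal A$ be an open set of stable denominators. If the input is admissible on $\mathbb R\times\mathcal A$, then $L(A)\ge0$ for all $A\in\mathcal A$.

**Proof:** We have

$$J=b_*^2Y-2bb_*L(A)+b^2\int|A|^{-2}d\mu .$$

If $L(A)<0$, the open set $\mathcal T=\{\theta\in\Gamma:\ bb_*<0,\ J<b_*^2Y\}$ contains $(b,A)$ for small $b$ of sign opposite to $b_*$. A descent path from $\mathcal T$ cannot reach $b=0$, where $J=b_*^2Y$. So it cannot tend to $\theta_*$. ∎

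Knowing the sign of $b_*$ does not help the flow. If $L(A)<0$, the solution of (2) from $(0,A)$ enters $\mathcal T$, and so do the solutions from all nearby points.

We now turn these inequalities into bounds on the spectrum. Let $A_\circ$ be a real polynomial of degree at most $n$, with $A_\circ(0)=1$, $A_\circ(\pm1)\ne0$ and no zeros in $|z|<1$. Its zeros on the circle are undamped modes. Stable polynomials near $A_\circ$ describe processes whose resonances can be arbitrarily sharp.

**Theorem 7.** Suppose each zero of $A_\circ$ on the circle has multiplicity at most $(n-3)/2$. There are a constant $K$ and a neighbourhood of $A_\circ$ such that, for every stable $A_*$ in it, every input admissible on $\Gamma$ satisfies

$$Y\le K|\mu| .$$

**Proof:** Let $\zeta$ be a zero of $A_\circ$ on the upper half circle, with multiplicity $k$. For $A_*$ near $A_\circ$ write $A_*=DC_*$. Here $D(0)=1$, and $D$ has degree $2k$ and contains the zeros near $\zeta$ and $\bar\zeta$. Both factors are real and depend continuously on $A_*$. The limit $C_\circ$ of $C_*$ is nonzero at $\zeta,\bar\zeta$ and vanishes at the other zeros of $A_\circ$ on the circle.

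The ratio $(1-\zeta)/(1+\zeta)$ is imaginary. So the arguments of $1-c\zeta$, for $-1<c<1$, fill an interval of length $\pi/2$. Those of $(1-c\zeta)^{-3}$ fill an interval longer than $\pi$, and the nonnegative combinations of these numbers cover $\mathbb C$. Fix finitely many $c_i\in(-1,1)$ and $\lambda_i\ge0$ with

$$\sum_i\lambda_i\frac{C_\circ(\zeta)}{(1-c_i\zeta)^3}=-1 .$$

The polynomials $A^{(i)}=D(1-c_iz)^3$ are stable and have degree at most $n$.

Do this for every $\zeta$, and let $f$ be the sum of all the terms

$$\lambda_iA_*/A^{(i)}=\lambda_iC_*/(1-c_iz)^3 .$$

As $A_*\to A_\circ$, the function $f$ converges uniformly on the circle to a continuous $f_\circ$. This limit equals $-1$ at every zero of $A_\circ$ on the circle. By compactness there is $K$ with $2\Re f_\circ<K|A_\circ|^2-1$ on the circle. Hence $2\Re f<K|A_*|^2-1$ for all $A_*$ near $A_\circ$. Lemma 6 now gives

$$0\le2\sum\lambda_iL(A^{(i)})=\int\frac{2\Re f}{|A_*|^2}\,d\mu\le K|\mu|-Y .\qquad∎$$

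Without the convergence requirement, $Y/|\mu|$ can approach $\max|A_*|^{-2}$, which is unbounded near an undamped $A_\circ$. Global convergence removes all but a constant factor of this amplification.

The next result covers lower orders and arbitrarily small regions of convergence. It shows that the spectrum needs a notch at each resonance.

**Theorem 8.** Let $n\ge3$, and let $A_\circ$ have zeros on the circle, all simple. Let $\mathcal A$ consist of the stable denominators in a fixed open neighbourhood $\mathcal U$ of $A_\circ$. For stable $A_*$ near $A_\circ$, denote the poles that approach the circle by $p_k=(1-\delta_k)e^{j\omega_k}$.

There are $\kappa\in(0,1)$ and $K$ such that, for all stable $A_*$ close enough to $A_\circ$, every input admissible on $\mathbb R\times\mathcal A$ satisfies

$$\mu\{|\omega-\omega_k|\le w\}\le Kw^{1+\kappa}|\mu|\qquad\text{for all }k\text{ and }w\ge\delta_k,\tag{5}$$

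$$Y\le K\big(\min_k\delta_k\big)^{\kappa-1}|\mu| .\tag{6}$$

If $\mathcal U$ is the whole space, any positive $\kappa<\min\{1,(n-2)/2\}$ is allowed.

**Proof:** All constants below are independent of $A_*$ and $\mu$. Put

$$M=\int\frac{d\mu}{|A_*|},\qquad F(p)=\int\frac{d\mu}{\bar A_*\,(1-pz)},\qquad|p|<1 .$$

The function $F$ is holomorphic, and $F(\bar p)=\overline{F(p)}$. We first bound $F$ near a resonance, then deduce a bound on $\mu$ in terms of $M$, and finally eliminate $M$.

Fix $k$ and let $p_\circ$ be the limit of $p_k$. With $D_p=(1-pz)(1-\bar pz)$, consider the stable $C$ of degree at most $n-2$ for which $D_{p_\circ}C\in\mathcal U$. They form an open set. It is nonempty, as one sees by replacing $z$ with $(1-\varepsilon)z$ in $A_\circ/D_{p_\circ}$.

The values $C(1/p_\circ)$ on this set do not lie on one line through the origin. Otherwise, since evaluation is affine, that line would contain both $1$ and $1+1/p_\circ$. Choose $C_1,C_2$ whose values form an angle $\Theta\in(0,\pi)$, and take $\kappa<\Theta/\pi$ for every $k$. If $\mathcal U$ is the whole space, the polynomials $(1-cz)^{n-2}$ give any $\Theta<\min\{\pi,(n-2)\pi/2\}$.

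For $p$ in the disc near $p_\circ$ we have $D_pC_i\in\mathcal A$. Uniformly on the circle,

$$\frac1{D_pC_i}=\frac{r_i(p)}{1-pz}+\frac{\overline{r_i(p)}}{1-\bar pz}+O(1),\qquad r_i(p)=\frac1{(1-\bar p/p)\,C_i(1/p)} .$$

Lemma 6 gives $\Re\{r_i(p)F(p)\}\ge-K_1M$ for $i=1,2$. Choose $v\in\mathbb C$ with $\Re\{r_i(p_\circ)v\}>K_1$ for both $i$. Then

$$\Re\{r_i(p)(F(p)+Mv)\}>0,\qquad i=1,2,$$

for $p$ near $p_\circ$. By continuity of the $r_i$, the values of $F+Mv$ there lie in a fixed open sector of angle $(1-\kappa)\pi$.

This holds in particular on a disc of small fixed radius $\eta$, tangent to the circle from inside at $e^{j\omega_k}$. After a rotation, $(F+Mv)^{1/(1-\kappa)}$ has positive real part on that disc. At its centre $|F+Mv|\lesssim M$. By the Schwarz lemma, a holomorphic $f$ with positive real part on the unit disc satisfies $|f(s)|\lesssim|f(0)|/(1-|s|)$. Therefore

$$|F(p)|\lesssim w^{\kappa-1}M,\qquad p=(1-w)e^{j\omega_k},\quad0<w\le\eta.\tag{7}$$

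Next write $1/A_*=r_*/(1-p_kz)+R_*$, where $|r_*|\asymp1$. The remainder $R_*$ is bounded on a fixed arc around $\omega_k$ and is $O(1/|A_*|)$ outside it. For $\delta_k\le w\le\eta$ we have $|1-pz|\gtrsim|1-p_kz|$, so $R_*$ contributes $O(M)$ to $F(p)$. Thus (7) also bounds

$$\int\frac{d\mu}{(1-\bar p_k\bar z)(1-pz)} .$$

Multiply this integral by $1-p\bar p_k\in(0,2w)$ and use

$$\frac{2(1-p\bar p_k)}{(1-\bar p_k\bar z)(1-pz)}=\frac{1+pz}{1-pz}+\frac{1+\bar p_k\bar z}{1-\bar p_k\bar z}.$$

Both terms on the right have positive real part. The first has real part $\gtrsim1/w$ for $|\omega-\omega_k|\le w$. Hence

$$\mu\{|\omega-\omega_k|\le w\}\lesssim w^{1+\kappa}M,\qquad\delta_k\le w\le\eta.\tag{8}$$

Finally, $|A_*|\gtrsim\min_k(\delta_k+|\omega-\omega_k|)$. For $\max_k\delta_k\le t\le\eta/2$, apply (8) at the widths $w=2^i\delta_k\le2t$ and sum. This gives

$$M\lesssim t^\kappa M+|\mu|/t .$$

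A small fixed $t$ yields $M\lesssim|\mu|$. So (8) gives (5), which is trivial for $w>\eta$. The same summation with $|A_*|^{-2}$ in place of $|A_*|^{-1}$ gives (6). ∎

We can now compute the price of convergence. Normalize $b_*=1$. The asymptotic covariance of the estimate is proportional to the inverse of the information matrix $\mathcal I$, where

$$\Delta\theta^T\mathcal I\,\Delta\theta=\int\frac{|R|^2}{|A_*|^4}\,d\mu,\qquad R=\Delta b\,A_*-\Delta A .\tag{9}$$

The map $\Delta\theta\mapsto R$ is a bijection onto the real polynomials of degree at most $n$. In the coefficient norm, $\|R\|\asymp\|\Delta\theta\|$ uniformly over stable $A_*$.

Following the example of Eckhard and Bazanella [2011], we ask for the same precision in every parameter:

$$\min|\mu|\qquad\text{s.t.}\qquad(\mathcal I^{-1})_{ii}\le1\quad\text{for all }i.\tag{10}$$

Let $E_0$ be the infimum in (10). Let $E_\Omega$ be the infimum when the input must also be admissible on $\Omega$. Changing the precision scales both by the same factor, so the price $E_\Omega/E_0$ does not depend on it.

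**Corollary 9.** Let $A_*(z)=A_\circ((1-\delta)z)$, with $\delta\downarrow0$.

(a) Let $n\ge4$ be even, and let $A_\circ$ have $n$ simple nonreal zeros on the circle. If $n\ge6$, then

$$E_\Gamma/E_0\asymp\delta^{-2}.$$

If $n=4$, the ratio is $\gtrsim\delta^{-2+\varepsilon}$ for every $\varepsilon>0$. For each region $\Omega=\mathbb R\times\mathcal A$ as in Theorem 8, $E_\Omega/E_0\gtrsim\delta^{-1-\kappa}$ for some $\kappa>0$.

(b) Let $n=2k+3\ge7$ and $A_\circ=(1+z^2)^k(1-z/2)^3$. Then

$$E_\Gamma/E_0\asymp\delta^{-(n-5)} .$$

In (b), and in (a) with $n\ge6$, the input of Theorem 1 attains $E_\Gamma$ up to a factor independent of $\delta$.

**Proof:** The constraint in (10) holds if $\mathcal I\ge I$. Conversely, it implies $\mathcal I\ge I/(n+1)$ and $Y=\mathcal I_{11}\ge1$.

For $\Phi=\lambda|A_*|^2$, the form (9) is at least $\lambda4^{-n}\|R\|^2$. So a fixed $\lambda$ is feasible, and $E_\Gamma\lesssim1$. Since $Y\ge1$, Theorem 7 gives $E_\Gamma\gtrsim1$ in (b) and in (a) with $n\ge6$. In (a), Theorem 8 gives $E_\Omega\gtrsim\delta^{1-\kappa}$, with any $\kappa<1$ when $\Omega=\Gamma$. It remains to find $E_0$.

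In (a), $1\le Y\lesssim\delta^{-2}|\mu|$, so $E_0\gtrsim\delta^2$. For the converse, put unit lines at $\zeta$, $\zeta e^{j\delta}$ and their conjugates, for each zero $\zeta$ of $A_\circ$ on the upper half circle. At these points $z_i$ we have $|A_*|\lesssim\delta$. Lagrange interpolation gives $\|R\|\lesssim\delta^{-1}\max|R(z_i)|$. So (9) is $\gtrsim\delta^{-2}\|R\|^2$, and rescaling gives $E_0\asymp\delta^2$.

In (b), the polynomial $R=(1+(1-\delta)^2z^2)^{k+1}$ satisfies $|R/A_*^2|\lesssim\delta^{1-k}$. So $E_0\gtrsim\delta^{2k-2}$. For the converse, put unit lines at the $n+1$ frequencies $\pm(\pi/2+i\delta)$, $i=0,\dots,k+1$. There $|A_*|\lesssim\delta^k$, and interpolation gives $\|R\|\lesssim\delta^{-k-1}\max|R(z_i)|$. So (9) is $\gtrsim\delta^{2-2k}\|R\|^2$, and $E_0\asymp\delta^{2k-2}=\delta^{n-5}$. ∎

The lower bounds assume only that descent paths exist. The upper bounds come from an input for which steepest descent converges everywhere. The two exact orders are therefore the same for every notion of convergence between these two.

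## 5. EXAMPLE

Take $m=0$, $n=6$ and

$$G_*=\frac1{1+\rho^6z^6},\qquad0<\rho<1 .$$

This process has modes at $\pi/6$, $\pi/2$ and $5\pi/6$. Put $a=\rho^6$.

### 5.1 Design without Convergence Constraints

Let $\cos\psi=2a/(1+a^2)$. Divide the energy $E$ equally among the twelve points with $z^6=-e^{\pm j\psi}$, which form six sinusoids. At all these points $|A_*|^2=\tau$, where $\tau=(1-a^2)^2/(1+a^2)<1$.

For the uniform measure on the points, $z,\dots,z^5$ are orthonormal and orthogonal to $A_*$ and $z^6$. The Gram determinant of $A_*$ and $z^6$ is $\sin^2\psi$. By (9), the largest diagonal entry of $\mathcal I^{-1}$ is the one for $b$, and it equals

$$\frac{\tau^2}{E\sin^2\psi}=\frac{(1-a^2)^2}E .$$

Hence $E_0\le(1-\rho^{12})^2$.

### 5.2 Design with Convergence Constraints

The input $\Phi=|A_*|^2$ gives $\mathcal I=\operatorname{diag}\big(1,(1-a^2)^{-1}I_6\big)$. It is feasible and globally convergent, so $E_\Gamma\le1+a^2<2$.

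For the lower bound, the construction of Theorem 7 can be written out. Clearing denominators verifies the identity

$$\frac1{1+z^6}+\sum_\pm\left[\frac{16}{27(1+z^2)}+\frac1{54(1\pm\sqrt3z+z^2)}\right]\frac1{(1\pm z/\sqrt3)^4}=\frac{12(15+z^2)}{(3-z^2)^4}.$$

The right side has modulus at most $12$ in the closed disc. Replacing $z$ by $\rho z$ gives

$$\frac1{A_*}+\sum_{i=1}^4\frac{\lambda_i}{A^{(i)}}=Z,\qquad|Z|\le12,$$

with $\lambda_i>0$ and stable $A^{(i)}$ of degree six. For every input admissible on $\Gamma$, Lemma 6 and the Cauchy–Schwarz inequality give

$$Y\le\Re\int\frac Z{\bar A_*}\,d\mu\le12\sqrt{|\mu|Y}.$$

Thus $Y\le144|\mu|$, and for every $\rho$

$$\frac1{144}\le E_\Gamma<2,\qquad\frac{E_\Gamma}{E_0}\ge\frac1{144(1-\rho^{12})^2}.$$

For $\rho=0.999$, every globally convergent experiment needs more than 48 times the energy of the unconstrained design. For $\rho=0.9999$ it needs more than 4800 times that energy.

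## 6. CONCLUSION

With regular inputs, experiment design can make the steepest descent flow globally convergent for all processes only when the model has no zeros or no poles. For models without zeros, convergence conflicts with exciting sharp resonances, and we found the exact order of the resulting energy cost for two families of processes. We have not shown that the exponents in Theorem 8 are sharp, and for $m=n=1$ we have not decided whether some processes admit a globally convergent input.

The bounds concern descent on the unfiltered criterion. They do not apply to data prefiltering or to an initial estimate computed by another method. For lightly damped processes they give a reason to seek convergence by those means.
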